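\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\se}{\mathrm{se}}
\DeclareMathOperator{\cv}{cv}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Bias-Aware Normality for Debiased Machine Learning with Smoothed Indicator Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{Park} on sigmoid-smoothed debiased estimation of the maximized average welfare gain, including the two propositions on which it rests. The theorem splits the estimation error into a normal term and an explicitly bounded drift, with no margin condition. We use the smoothing only to compute the mean of the fitted score. In the fluctuation around that mean we discard it, and one pointwise inequality compares what is left with a fixed score. The only limit theorems needed are the law of large numbers and the central limit theorem for i.i.d.\ variables. The proof gives the original constants and requires only second moments. It also shows that the standard error is consistent, which the original theorem assumes.
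\end{abstract}

\section{Introduction}

This paper simplifies the distribution theory of debiased machine learning (DML) for the welfare gain from optimal treatment assignment. If $\bar\tau(Z)$ is the conditional average treatment effect given covariates $Z$, that gain is
\[
\bar\theta=\E\bigl[\bar\tau(Z)\one\{\bar\tau(Z)>0\}\bigr].
\]
\citet{Park} replaces the indicator by a sigmoid with steepness $s_n$ and debiases the resulting smooth functional. Theorem 1 of that paper says that, at an oracle choice of $s_n$, the estimator is asymptotically normal around $\bar\theta$ plus a drift. It bounds the drift by explicit multiples of the first-stage error.

The work behind the theorem lies in Park's Proposition 1. Its proof examines seven assumptions of the nonlinear DML theorem of \citet{CNS} and finds that one fails. It then reworks an argument of \citet{CEINR} with four remainder terms. The leading term is a smoothed score that changes with $n$, so its variance must be computed and passed to the limit, and Lyapunov's condition must be checked. We know of no other proof of the theorem.

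Our proof does not expand around the smoothed score. The mean of the fitted score is found by a scalar Taylor bound. For the fluctuation around the mean, we replace the smooth function by $\max\{t,0\}$, which is Lipschitz. The triangle inequality then bounds the distance from the fitted score to a score that does not depend on $n$. One lemma turns this bound into both the normal limit and the consistency of the standard error. No general DML theorem, triangular-array limit theorem or Lasso condition is used. The argument also lets $s_n$ depend on the whole sample, as the oracle choice does.

Several ingredients come from the DML literature. Separating an estimator into an i.i.d.\ average, an empirical process term and a bias, and controlling the second by conditioning on the training data, is standard; see \citet{DML} and \citet[Section 4]{Kennedy}. The usual argument requires the fitted score to converge in $L_2$. That is unavailable here, because the product of the two nuisance errors need not be square integrable. Our Lemma~\ref{lem} combines the usual argument with the classical truncation from the weak law of large numbers \citep{Feller}.

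Among studies of optimal welfare, the closest is \citet{WCAS}, which builds on \citet{CAS}. Their Theorem 3.3 already contains, up to the baseline outcome, the fixed score that we use. It assumes a density bound near ties, bounded outcomes and nuisance estimates, and rates that make the drift negligible, so it does not imply Park's theorem. \citet{LvdL} and \citet{CCG} analyze estimators that do not smooth. For bias-aware inference, Park adopts the interval of \citet{AK}. \citet[Proposition 5.11]{CS} give related intervals for nonlinear functionals, taking the centered normal limit and a consistent standard error as hypotheses.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:est} states the results, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:lem} proves the lemma and Appendix~\ref{app:proofs} proves the results.

\section{Non-differentiable Effects}
\label{sec:model}

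We observe $n$ independent copies of $W=(Y,D,Z)$ from a fixed law $P$. Here $Y$ is an outcome, $D\in\{0,1\}$ is a treatment, and $X=(D,Z)$. Let $e(Z)=\Pr(D=1\mid Z)$. Let $\bar\gamma_1(Z)$ and $\sigma_1^2(Z)$ be the mean and variance of $Y$ given $Z$ and $D=1$, and define $\bar\gamma_2(Z)$ and $\sigma_2^2(Z)$ likewise for $D=0$. Omitting arguments and writing $t_+=\max\{t,0\}$, put
\[
\bar\tau=\bar\gamma_1-\bar\gamma_2,\qquad
\bar\theta=\E[\bar\tau_+],\qquad
\varepsilon=Y-\E[Y\mid X].
\]
Under unconfoundedness, $\bar\theta$ is the gain of the best assignment rule over treating nobody. The kink of $t_+$ at zero is the obstacle to ordinary debiasing. We allow $\bar\tau$ to have an atom at zero and any concentration near it.

\section{Estimation and Inference}
\label{sec:est}

For $s>0$, write $x=st/2$ and define
\[
m_s(t)=\frac{t}{1+\exp(-st)}=\frac t2(1+\tanh x),\qquad q_s(t)=m_s'(t).
\]
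Differentiation gives
\[
q_s(t)=\frac12\Bigl(1+\tanh x+\frac{x}{\cosh^2x}\Bigr),\quad
m_s''(t)=\frac s2\cdot\frac{1-x\tanh x}{\cosh^2x},\quad
\partial_sm_s(t)=\frac{x^2}{s^2\cosh^2x}.
\]
Since $\cosh^2x\ge1+x^2$ and $0\le x\tanh x\le x^2$,
\begin{equation}
|q_s|\le2,\qquad |m_s''|\le s/2,\qquad |\partial_sm_s|\le s^{-2}.
\label{eq:scalar}
\end{equation}
As $s\to\infty$, for each $t$,
\begin{equation}
m_s(t)\to m_\infty(t):=t_+,\qquad
q_s(t)\to q_\infty(t):=\one\{t>0\}+\tfrac12\one\{t=0\}.
\label{eq:limits}
\end{equation}
For $0<s\le\infty$, define the weights and the score
\[
\bar\alpha_{1,s}=q_s(\bar\tau)\frac De,\quad
\bar\alpha_{2,s}=-q_s(\bar\tau)\frac{1-D}{1-e},\quad
\bar\alpha_s=\bar\alpha_{1,s}+\bar\alpha_{2,s},\quad
\varphi_s=m_s(\bar\tau)+\bar\alpha_s\varepsilon .
\]
For finite $s$ these weights are the Riesz representers of the smoothed functional. The smoothed target is $\bar\theta_\sig=\int m_{s_n}(\bar\tau)\,dP$.

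\subsection{Estimators}

Split $\{1,\dots,n\}$ into a fixed number $L$ of folds $I_\ell$, of sizes $n_\ell$. For an array $f=(f_1,\dots,f_L)$ of functions of $W$, which may depend on the sample, write
\[
\Pn f=\frac1n\sum_{\ell}\sum_{i\in I_\ell}f_\ell(W_i),\quad
\PP f=\sum_\ell\frac{n_\ell}{n}\int f_\ell\,dP,\quad
\Gn=\sqrt n(\Pn-\PP),\quad
\|f\|^2=\PP f^2 .
\]
Integrals against $P$ hold the sample fixed. A single function is treated as a constant array, so its norm is the $L_2(P)$ norm. We call $f$ \emph{cross-fitted} if each $f_\ell$ depends on the sample only through observations outside $I_\ell$.

For $k=1,2$, let $\hat\gamma_k=(\hat\gamma_{k\ell}(Z))_\ell$ and $\hat\alpha_k=(\hat\alpha_{k\ell}(X))_\ell$ estimate $\bar\gamma_k$ and $\bar\alpha_{k,s_n}$, with square-integrable errors. Each weight $\hat\alpha_k$ vanishes outside its own treatment arm. \citet{Park} obtains the weights by Lasso, but the choice of learner plays no role below. With $\hat\tau=\hat\gamma_1-\hat\gamma_2$, the fitted score is
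\[
\hat\varphi=m_{s_n}(\hat\tau)+\sum_{k=1}^2\hat\alpha_k\,(Y-\hat\gamma_k).
\]
The estimator and its standard error are given by
\[
\hat\theta_\sig=\Pn\hat\varphi,\qquad
\hat V=\Pn(\hat\varphi-\hat\theta_\sig)^2,\qquad
\se=(\hat V/n)^{1/2}.
\]
Finally, define
\begin{align*}
R_n&=\bigl(\|\hat\gamma_1-\bar\gamma_1\|^2+\|\hat\gamma_2-\bar\gamma_2\|^2\bigr)^{1/2},\\
B_n&=\sqrt n\,\PP\bigl[m_{s_n}(\hat\tau)-m_{s_n}(\bar\tau)-q_{s_n}(\bar\tau)(\hat\tau-\bar\tau)\bigr].
\end{align*}
These are the aggregate error $\|\hat\gamma-\bar\gamma\|$ and the term $B_n$ of \citet[Appendix B.1]{Park}.

\subsection{Theoretical Results}

\begin{assumption}
\label{a:moments}
The propensity score $e$ is bounded away from $0$ and $1$, the variances $\sigma_1^2,\sigma_2^2$ are bounded, and $\E\bar\tau^2<\infty$.
\end{assumption}
This is Park's overlap condition and Assumption 4, with moments of order $2$ in place of $2+\eta$.

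\begin{assumption}
\label{a:rates}
The arrays $\hat\gamma_k$ and $\hat\alpha_k$ are cross-fitted. For each $k$ and $\ell$, the errors $\|\hat\gamma_{k\ell}-\bar\gamma_k\|$ and $\|\hat\alpha_{k\ell}-\bar\alpha_{k,s_n}\|$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$.
\end{assumption}
Cross-fitting is part of the definition of Park's estimator, and the rates follow from Assumptions 1 and 5 there.

\begin{assumption}
\label{a:s}
The parameter $s_n\in(0,\infty)$, which may depend on the whole sample, tends to infinity in probability.
\end{assumption}
This weakens Park's Assumption 6. The remaining two assumptions of that paper concern the Lasso and are not needed.

\begin{prop}
\label{p:expansion}
For any $s_n>0$, $|B_n|\le\frac12\sqrt n\,s_nR_n^2$. Under Assumptions \ref{a:moments}--\ref{a:s},
\begin{equation}
\sqrt n(\hat\theta_\sig-\bar\theta_\sig)=G_n+B_n+o_p(1),\qquad
G_n\overset d\to N(0,V),\qquad
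\hat V\overset p\to V,
\label{eq:expansion}
\end{equation}
where $G_n=\Gn\varphi_\infty$ and
\[
V=\Var(\bar\tau_+)+\E\Bigl[\Bigl(\one\{\bar\tau>0\}+\tfrac14\one\{\bar\tau=0\}\Bigr)
\Bigl(\frac{\sigma_1^2}{e}+\frac{\sigma_2^2}{1-e}\Bigr)\Bigr].
\]
If $s_n$ is nonrandom, \eqref{eq:expansion} also holds with $G_n=\Gn\varphi_{s_n}$.
\end{prop}
The last sentence gives Park's Proposition 1 in its original form, since the score $\psi_\sig$ there is $\varphi_{s_n}-\bar\theta_\sig$. The next result is Park's Proposition 2. Let $\omega\approx0.27846$ solve $\omega\exp(\omega)=\exp(-1)$, so that $\omega$ is the Lambert function at $\exp(-1)$.

\begin{prop}
\label{p:bias}
For any $s_n>0$, $\;0\le\bar\theta-\bar\theta_\sig\le\omega/s_n$.
\end{prop}

The drift of the estimator is
\[
\beta_n=B_n/\sqrt n+\bar\theta_\sig-\bar\theta .
\]
The propositions bound $|\beta_n|$ by $s_nR_n^2/2+\omega/s_n$. For $R_n>0$ this bound is smallest at Park's oracle value $s_n^*=\sqrt{2\omega}/R_n$.

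\begin{thm}
\label{t:main}
Let $s_n=s_n^*$ and $0<V<\infty$. Suppose that either
\begin{enumerate}
\item[(a)] \eqref{eq:expansion} holds with $G_n=\Gn\varphi_{s_n}$, or
\item[(b)] Assumptions \ref{a:moments} and \ref{a:rates} hold, in which case set $G_n=\Gn\varphi_\infty$.
\end{enumerate}
Then
\[
T_n:=\frac{\sqrt n(\hat\theta_\sig-\bar\theta)-B_n+\sqrt n(\bar\theta-\bar\theta_\sig)}{\sqrt n\,\se}
\overset d\to N(0,1),
\]
and
\[
-\sqrt{2\omega}\,R_n\le\beta_n\le\sqrt{\omega/2}\,R_n .
\]
In particular, $|\beta_n|\le\sqrt{2\omega}\,R_n$.
\end{thm}

\begin{rem}
Case (a) contains Theorem 1 of \citet{Park}. That theorem assumes \eqref{eq:expansion} at $s_n^*$, together with a conditional normal limit that we need only for the corollary below. Case (b) is an addition: it derives the expansion and the consistency of $\hat V$ at the random value $s_n^*$. It does not cover weights that are themselves refitted at $s_n^*$, because these depend on every fold through $s_n^*$. For such weights \eqref{eq:expansion} remains a hypothesis, as it is in the original theorem.
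\end{rem}

For completeness we also derive Park's Corollary 1. Fix $\kappa\in(0,1)$, and let $\cv(c)$ be the $1-\kappa$ quantile of $|N(c,1)|$.

\begin{cor}
\label{c:ci}
In Theorem \ref{t:main}, suppose also that the law of $G_n$ given the first-stage estimates converges weakly to $N(0,V)$ in probability. Then
\[
\liminf_{n\to\infty}\Pr\Bigl(|\hat\theta_\sig-\bar\theta|\le\se\cdot\cv\bigl(\sqrt{2\omega}\,R_n/\se\bigr)\Bigr)\ge1-\kappa .
\]
\end{cor}

\subsection{Alternative Smoothing Function}

The proof of Proposition \ref{p:expansion} uses the sigmoid only through \eqref{eq:scalar} and \eqref{eq:limits}. Both also hold for the log-sum-exp function $m_s(t)=s^{-1}\log(1+\exp(st))$, which Park discusses as an alternative. For it, $q_s(t)=1/(1+\exp(-st))$ and $0\le m_s''\le s/4$. Moreover, $-s^2\partial_sm_s$ is the entropy of a Bernoulli$(q_s)$ variable, and so lies in $[0,\log2]$. Proposition \ref{p:expansion} therefore holds for this function too, with the same $V$.

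\section{Conclusion}
\label{sec:conc}

Smoothing determines the drift of the estimator, while the fluctuation around the drift is that of a fixed score. Treating the two separately reduces the theory to scalar calculus and one cross-fitting lemma. As in \citet{Park}, convergence of the estimated weights is a high-level assumption. Finding primitive conditions for it when $\bar\tau$ has an atom at zero is a separate problem, which we have not addressed.

\appendix

\section{DML and Cross-Fitted Averages}
\label{app:lem}

Let $\E_\ell$ denote expectation given the observations outside $I_\ell$. If $g$ is cross-fitted and only its $\ell$th entry is nonzero, then $\Gn g$ is conditionally a sum of centered i.i.d.\ terms, with variance at most $\|g\|^2$. Hence
\begin{equation}
\E_\ell|\Gn g|\le\|g\|.
\label{eq:var}
\end{equation}

\begin{lem}
\label{lem}
Let $f$ be cross-fitted and $|f|\le u+v$, where $u,v\ge0$ may depend on the whole sample. If $\|u\|=o_p(1)$ and $\sqrt n\,\PP v=o_p(1)$, then $\Gn f=o_p(1)$ and $\Pn f^2=o_p(1)$.
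\end{lem}

\begin{proof}
Both quantities are sums over $L$ folds, so we may assume that only the $\ell$th entry of $f$ is nonzero. At each point $|f|\le2u$ or $|f|\le2v$. Thus
\[
\rho:=\PP\min\{f^2,\sqrt n|f|\}\le4\|u\|^2+2\sqrt n\,\PP v=o_p(1).
\]
Let $g=f\one\{|f|\le\sqrt n\}$ and $h=f-g$. These are cross-fitted, and $\rho=\|g\|^2+\sqrt n\,\PP|h|$. By \eqref{eq:var}, Jensen's inequality and the bound $(\Pn h^2)^{1/2}\le\sqrt n\,\Pn|h|$,
\[
\E_\ell|\Gn f|\le\|g\|+2\sqrt n\,\PP|h|,\qquad
\E_\ell\bigl[(\Pn f^2)^{1/2}\bigr]\le\|g\|+\sqrt n\,\PP|h| .
\]
Both right sides are at most $\sqrt\rho+2\rho$. By the conditional Markov inequality, each of $|\Gn f|$ and $(\Pn f^2)^{1/2}$ exceeds $\delta>0$ with probability at most $\E\min\{1,(\sqrt\rho+2\rho)/\delta\}\to0$.
\end{proof}

\section{Proofs of Results}
\label{app:proofs}

\subsection{Proposition \ref{p:expansion}}

\begin{proof}
Taylor's theorem, $|m_s''|\le s/2$ and $\|\hat\tau-\bar\tau\|^2\le2R_n^2$ give
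\[
|B_n|\le\tfrac14\sqrt n\,s_n\|\hat\tau-\bar\tau\|^2\le\tfrac12\sqrt n\,s_nR_n^2 .
\]
Now put
\[
\hat\alpha=\hat\alpha_1+\hat\alpha_2,\qquad
\Delta=D(\hat\gamma_1-\bar\gamma_1)+(1-D)(\hat\gamma_2-\bar\gamma_2),\qquad
v=|(\hat\alpha-\bar\alpha_{s_n})\Delta| .
\]
Then $\hat\varphi=m_{s_n}(\hat\tau)+\hat\alpha(\varepsilon-\Delta)$ and $\|\Delta\|\le R_n=o_p(1)$. The Cauchy--Schwarz inequality in each arm and Assumption \ref{a:rates} give $\sqrt n\,\PP v=o_p(1)$.

\medskip\noindent\emph{The mean.}
Since $\E[\varepsilon\mid X]=0$, we have $\PP[\hat\alpha\varepsilon]=0$. Integrating out $D$ given $Z$ shows that $\PP[\bar\alpha_s\Delta]=\PP[q_s(\bar\tau)(\hat\tau-\bar\tau)]$ for every $s$. Therefore
\begin{equation}
\sqrt n(\PP\hat\varphi-\bar\theta_\sig)
=B_n-\sqrt n\,\PP[(\hat\alpha-\bar\alpha_{s_n})\Delta]=B_n+o_p(1).
\label{eq:mean}
\end{equation}

\medskip\noindent\emph{The fluctuation.}
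We show that
\begin{equation}
\Gn(\hat\varphi-\varphi_\infty)=o_p(1),\qquad \Pn(\hat\varphi-\varphi_\infty)^2=o_p(1).
\label{eq:fluct}
\end{equation}
Write $\hat\varphi-\varphi_\infty=f+r_{s_n}$, where
\[
f=\hat\tau_+-\bar\tau_++(\hat\alpha-\bar\alpha_\infty)\varepsilon-\hat\alpha\Delta,\qquad
r_s=m_s(\hat\tau)-\hat\tau_+=-\int_s^\infty\partial_am_a(\hat\tau)\,da .
\]
The array $f$ is cross-fitted, and
\[
|f|\le\underbrace{|\hat\tau-\bar\tau|+|(\hat\alpha-\bar\alpha_\infty)\varepsilon|+|\bar\alpha_{s_n}\Delta|}_{u}+\,v .
\]
By overlap and \eqref{eq:scalar}, $\bar\alpha_s$ is bounded uniformly in $s$. By \eqref{eq:limits} and bounded convergence, the nonrandom function $s\mapsto\|\bar\alpha_s-\bar\alpha_\infty\|$ tends to zero as $s\to\infty$. Since $\E[\varepsilon^2\mid X]$ is bounded, there is a constant $C$ with
\[
\|u\|\le C\bigl(R_n+\|\hat\alpha-\bar\alpha_{s_n}\|+\|\bar\alpha_{s_n}-\bar\alpha_\infty\|\bigr)=o_p(1).
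\]
Also $|r_s|\le1/s$ by \eqref{eq:scalar}. If $s_n$ is nonrandom, Lemma \ref{lem} applied to $f+r_{s_n}$, with $u+1/s_n$ in place of $u$, proves \eqref{eq:fluct}.

If $s_n$ is random, apply the lemma to $f$ alone. As $\Pn r_{s_n}^2\le s_n^{-2}$, only $\Gn r_{s_n}$ remains. For a constant $K>0$, Fubini's theorem and \eqref{eq:var} in each fold give
\[
\E\sup_{s\ge K}|\Gn r_s|\le\int_K^\infty\E|\Gn\partial_am_a(\hat\tau)|\,da\le\int_K^\infty\frac{L}{a^2}\,da=\frac LK .
\]
Thus $\Pr(|\Gn r_{s_n}|>\delta)\le\Pr(s_n<K)+L/(K\delta)$. Letting $n\to\infty$ and then $K\to\infty$ proves \eqref{eq:fluct} in this case too.

\medskip\noindent\emph{The limit.}
Since $\sqrt n(\hat\theta_\sig-\PP\hat\varphi)=\Gn\hat\varphi$, equations \eqref{eq:mean} and \eqref{eq:fluct} give the expansion with $G_n=\Gn\varphi_\infty$. The function $\varphi_\infty=\bar\tau_++\bar\alpha_\infty\varepsilon$ is fixed and square integrable. Its two terms are uncorrelated, and
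\[
\E[\bar\alpha_\infty^2\varepsilon^2\mid Z]=q_\infty(\bar\tau)^2\Bigl(\frac{\sigma_1^2}{e}+\frac{\sigma_2^2}{1-e}\Bigr).
\]
So $\Var(\varphi_\infty)=V$, and the i.i.d.\ central limit theorem gives $G_n\overset d\to N(0,V)$.

By the triangle inequality, the sample standard deviations of $\hat\varphi$ and $\varphi_\infty$ differ by at most $\{\Pn(\hat\varphi-\varphi_\infty)^2\}^{1/2}$. Hence \eqref{eq:fluct} and the law of large numbers give $\hat V\overset p\to V$.

Finally, for nonrandom $s_n$, the variable $\Gn(\varphi_{s_n}-\varphi_\infty)$ has mean zero and standard deviation at most $\|\varphi_{s_n}-\varphi_\infty\|\le1/s_n+C\|\bar\alpha_{s_n}-\bar\alpha_\infty\|\to0$.
\end{proof}

\subsection{Proposition \ref{p:bias}}

\begin{proof}
Since $\omega=\exp(-1-\omega)$, the inequality $z\le\exp(z-1)$ at $z=y-\omega$ reads $y\le\omega(1+\exp y)$. Taking $y=s|t|$ gives
\[
0\le t_+-m_s(t)=\frac{|t|}{1+\exp(s|t|)}\le\frac\omega s .
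\]
Set $t=\bar\tau$ and $s=s_n$, and integrate against $P$.
\end{proof}

\subsection{Theorem \ref{t:main}}

\begin{proof}
In case (b), $R_n=o_p(1)$, so $s_n^*$ satisfies Assumption \ref{a:s} and Proposition \ref{p:expansion} applies. Thus \eqref{eq:expansion} holds in both cases, and Slutsky's theorem gives
\[
T_n=\frac{\sqrt n(\hat\theta_\sig-\bar\theta_\sig)-B_n}{\hat V^{1/2}}=\frac{G_n}{\sqrt V}+o_p(1)\overset d\to N(0,1).
\]
The bounds in the two propositions hold for every sample and every $s_n>0$. They give
\[
-\tfrac12s_nR_n^2-\omega/s_n\le\beta_n\le\tfrac12s_nR_n^2 .
\]
At $s_n^*$, both $\frac12s_nR_n^2$ and $\omega/s_n$ equal $\sqrt{\omega/2}\,R_n$.
\end{proof}

\subsection{Corollary \ref{c:ci}}

\begin{proof}
Let $c_n=|\beta_n|/\se$. Put $T_n'=T_n$ if $\beta_n\ge0$ and $T_n'=-T_n$ otherwise, so that $|\hat\theta_\sig-\bar\theta|/\se=|T_n'+c_n|$. The function $\cv$ is increasing on $[0,\infty)$ and $c_n\le\sqrt{2\omega}\,R_n/\se$. Coverage therefore holds whenever $(T_n',c_n)$ lies in
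\[
A=\{(t,c):-\cv(c)-c<t<\cv(c)-c\}.
\]
The two endpoints are continuous in $c$. As $c\to\infty$ they tend to $-\infty$ and to the standard normal $1-\kappa$ quantile. With these values at $c=\infty$, the set $A$ is open in $\mathbb R\times[0,\infty]$, and its section at each $c$ has standard normal probability $1-\kappa$.

The drift $\beta_n$ is a function of the first-stage estimates, $c_n=\sqrt{n/V}\,|\beta_n|(1+o_p(1))$, and $T_n=G_n/\sqrt V+o_p(1)$. By compactness of $[0,\infty]$, every subsequence has a further subsequence along which $(T_n',c_n)$ converges in law to some $(N,c)$. The conditional limit of $G_n$ and the symmetry of the normal law make $N$ standard normal and independent of $c$. Hence $\Pr((N,c)\in A)=1-\kappa$, and the portmanteau theorem gives the claim.
\end{proof}

\end{document}
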